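\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\Mc}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Bin stretching with amortized migration on many hierarchical machines: the power of randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study makespan minimization on $m$ hierarchical machines, where every job may run only on a prefix of the machines. Jobs arrive one at a time, and assigned jobs may be moved. The amortized migration factor is the total size moved divided by the total size that has arrived. Akaria and Epstein showed that on two machines, if the optimal makespan is known ({\it bin stretching}), bounded migration brings the competitive ratio arbitrarily close to $1$. We ask how much migration this requires on $m$ machines.

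We give a randomized algorithm whose makespan is always within a factor of $1+\eps$ of the optimum, and whose expected amortized migration factor against an oblivious adversary is $O(\eps^{-3}\log^3 m)$. If the optimum is not known, the factor is $O(\eps^{-4}\log^4 m)$. Both bounds hold for every family of processing sets that is known in advance and has bounded rankwidth, including nested and tree-hierarchical families.

Deterministic algorithms can do little better than periodic recomputation, whose factor is $m/\eps$. For every $\gamma>0$ there is a fixed $\eps>0$ for which they need a factor of $\Omega(m^{1-\gamma})$ on hierarchical machines, even if the optimum is known. For a sufficiently small fixed $\eps$, randomized algorithms need $\Omega(\log m)$ on hierarchical machines, and $\Omega(m)$ for general processing sets.
\end{abstract}

\section{Introduction}

We consider online and semi-online scheduling on $m$ hierarchical machines. The input is a list of jobs, revealed one at a time. Job $j$ has a size $p_j>0$ and a grade of service (GoS) $g_j\in\{1,\ldots,m\}$, and it must be placed on one of the machines $1,\ldots,g_j$. The load of a machine is the sum of the sizes placed on it, and the objective is to minimize the largest load, called the makespan. An algorithm has competitive ratio $c$ if on every input its (expected) makespan is at most $c$ times the optimal offline makespan. In {\it bin stretching}, introduced by Azar and Regev \cite{AR}, the algorithm is told the optimal makespan at the start.

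After each arrival the algorithm may move earlier jobs. It has {\it amortized migration factor} $M$ if, on every input, the total size of all its moves is at most $M\sum_j p_j$. For a randomized algorithm the bound refers to the expected total size of the moves, and the input is fixed independently of the random choices (the adversary is oblivious). In the stricter {\it per-job} model of Sanders, Sivadasan, and Skutella \cite{SSS}, the budget $Mp_j$ can be spent only when $j$ arrives. An {\it online approximation scheme} provides, for every $\eps>0$, an algorithm of competitive ratio $1+\eps$.

Our starting point is the work of Akaria and Epstein on two hierarchical machines in the per-job model. If the optimum is unknown, no migration factor gives a ratio below $\frac32$ \cite{AE1}. For bin stretching they found the best ratio for every $M$ \cite{AE2}. It equals $\frac{2M+5}{2M+3}$ for $M\ge\frac52$, so there is an online approximation scheme whose migration factor is polynomial in $\frac1\eps$. On identical machines, the migration factor of such a scheme need not depend on $m$ at all \cite{SSS}. This raises the question of what near-optimal schedules cost in a hierarchy of arbitrary height. Recomputing an optimal schedule from time to time gives the amortized factor $m/\eps$. We are not aware of an earlier algorithm for $m$ hierarchical machines with a constant ratio below $2$ and a migration factor of $o(m)$.

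We show that the answer depends on whether randomization is allowed.
\begin{itemize}
\item A randomized algorithm for bin stretching always keeps the makespan within $1+\eps$ times the optimum, with amortized migration factor $O(\eps^{-3}\log^3m)$ (Theorem \ref{t:main}). Without knowledge of the optimum, the factor is $O(\eps^{-4}\log^4m)$ (Theorem \ref{t:online}). These results hold whenever the sets of machines allowed for the jobs come from a known family of bounded rankwidth.
\item For every integer $r\ge2$ there is a constant $\eps_r>0$ such that every deterministic algorithm for bin stretching on hierarchical machines with ratio $1+\eps_r$ has amortized migration factor $\Omega(m^{1-1/r})$ (Theorem \ref{t:det}).
\item For a sufficiently small constant $\eps$, randomized algorithms need a factor of $\Omega(\log m)$ on hierarchical machines (Theorem \ref{t:rand}), and $\Omega(m)$ for some families of unbounded width (Proposition \ref{p:general}).
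\end{itemize}
Thus, for every sufficiently small fixed $\eps$, the best randomized factor on hierarchical machines is $(\log m)^{\Theta(1)}$, while the best deterministic factor is $m^{1-O(1/\log(1/\eps))}$. The lower bounds also apply to the per-job model. The upper bounds are only for amortized migration.

The algorithm uses the known optimum in the following way. Call a packing of placeholders for jobs a {\it plan}. Since the capacity of the machines is fixed, the set of plans that have room for all current jobs only shrinks. We give the plans random prices and always follow a cheapest one, so the price that we pay only rises. Prices are built from independent terms on a balanced decomposition of the machines, where the magnitude of each term is proportional to the cost of rescheduling the corresponding part. This lets us charge the expected migration to the rise in price. For the deterministic lower bound, we build an instance with a constant number of job sizes and with many classes of optimal schedules, any two of which are far apart. A constant number of additional jobs eliminates any chosen class and spares all the others.

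We now discuss further related work. The scheme of \cite{SSS} for identical machines has a per-job factor that is exponential in $\frac1\eps$, and Deppert et al.\ \cite{DFMV} proved that this is necessary for deterministic algorithms. Skutella and Verschae \cite{SV} gave schemes with amortized migration that also handle departures, and Maack \cite{Maack} obtained constant ratios with constant migration on uniformly related machines. Hierarchical machines were introduced by Bar-Noy, Freund, and Naor \cite{BFN}, who gave an $(e+1)$-competitive algorithm without migration. For general assignment restrictions and unrelated machines, reassignments were studied by Gupta, Kumar, and Stein \cite{GKS}, and by Krishnaswamy, Li, and Suriyanarayana \cite{KLS}, who obtained ratio $2+\eps$ with a logarithmic amortized number of moves. Offline approximation schemes are known for hierarchical \cite{OLL}, nested \cite{MSW}, and tree-hierarchical \cite{EL} restrictions. Jansen, Maack, and Solis-Oba \cite{JMS} unified them through rankwidth. A gap of a similar kind between deterministic and randomized algorithms was found for online graph partitioning by Henzinger et al.\ \cite{HNRS}.

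Several of our tools are borrowed. Counting the jobs that cross a cut by their size and neighborhood comes from the dynamic program of \cite{JMS}. Balancing a decomposition is standard (see \cite{CK}). The use of exponential perturbations and their lack of memory to stabilize an optimum is due to Kalai and Vempala \cite{KV}. Randomized dynamic programs on balanced decompositions were used by Kumabe and Yoshida \cite{KY} and by Gima, Kumabe, and Yoshida \cite{GKY}, to obtain stability under a random deletion or a small change of weights. Here an adversary adds hard constraints, and stability is obtained only after amortization. Our treatment of lightly loaded instances combines a crown reduction \cite{CFJ} with the fact that expansion gives short augmenting paths, as in \cite{GKS}. Representing literals by machines is familiar from hardness proofs \cite{EKS}, and so is the use of digits in job sizes.

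Section \ref{s:prel} contains definitions and two structural lemmas. Section \ref{s:rand} presents the randomized scheme, and Section \ref{s:det} treats deterministic algorithms. Section \ref{s:comments} contains the lower bounds for randomized algorithms and two variants of the problem.

\section{Preliminaries}\label{s:prel}

The machines are $[m]=\{1,\ldots,m\}$, where $m\ge2$, and we let $0<\eps\le1$. A family $\F$ of non-empty subsets of $[m]$ is known in advance. Job $j$ is a pair $(p_j,A_j)$, and it must be assigned to a machine of its {\it processing set} $A_j\in\F$. For hierarchical machines, $\F=\{[g]:g\in[m]\}$. The number of jobs is not known. We write $p(I)$ for the total size of an input $I$, and $OPT_j$ for the optimal makespan of its first $j$ jobs.

For bin stretching, our algorithm only assumes that the optimal makespan is at most $1$, so its guarantees hold for every prefix of the input. In our lower bounds, the optimal makespan is exactly the announced value. Our results concern migration and not running time, and we allow algorithms to sample real numbers.

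A {\it layout} of $\F$ is a tree of maximum degree three in which the machines and the sets of $\F$ are placed at distinct leaves. Take an edge and one of its two sides, and intersect each set on this side with the set of machines on the other side. The layout has {\it width} at most $w$ if this always gives at most $w$ distinct intersections. The width of $\F$ is the smallest width of a layout. Removing unused leaves and suppressing nodes of degree two does not increase the width, so we may assume that a layout has at most $2(m+|\F|)$ nodes.

A binary matrix of rank $k$ over $GF(2)$ has at most $2^k$ distinct rows. Hence, if the incidence graph of sets and machines has rankwidth $k$, then $\F$ has width at most $2^k$.

A family is {\it nested} if any two of its sets are disjoint or comparable. It is {\it tree-hierarchical} if the machines form a rooted tree and the sets are paths starting at the root. Hierarchical machines are a special case of both, and both have width at most $2$, as follows. For a nested family, arrange the sets by inclusion in a tree with an added root. Hang each set as a leaf from its own node, and each machine from the node of the smallest set containing it (or from the root). For a tree-hierarchical family, hang from each node of the given tree its machine and the path ending there. After the tree is made binary, every edge cuts off a union $Y$ of branches below a single node $v$. In the nested case, a set outside $Y$ contains all machines of $Y$ or none, and the only set in $Y$ that can have machines outside $Y$ is that of $v$. In the tree-hierarchical case, all sets in $Y$ agree outside $Y$, and a set outside $Y$ has no machine in $Y$ except possibly $v$.

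From now on, fix a layout of width at most $w$.

\begin{lemma}\label{l:home}
One can choose a machine $h(A)\in A$ for every $A\in\F$ so that no machine is chosen more than $2w^2$ times. In particular, $|\F|\le2w^2m$.
\end{lemma}
\begin{proof}
By Hall's theorem, it suffices to show that every non-empty $X\subseteq[m]$ contains at most $2w^2|X|$ sets of $\F$. This is clear if $|X|=1$. Otherwise, the minimal subtree of the layout connecting $X$ splits at its nodes of degree three into fewer than $2|X|$ paths. Since the maximum degree is three, the route from any set of $\F$ to this subtree ends at an inner node of one of these paths. Fix one path. Every machine of $X$ lies beyond its first edge or beyond its last edge. Thus, a set $A\subseteq X$ whose route ends on this path is determined by its intersections across these two edges, and there are at most $w^2$ such sets.
\end{proof}

\begin{lemma}\label{l:tree}
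There is a rooted binary tree $\T$ of depth $d=O(\log(wm))$, with sets $\Mc_S\subseteq[m]$ and $\F_S\subseteq\F$ for every node $S$, that has the following properties. The root has all machines and all sets, the two children of an inner node partition its machines and its sets, and every leaf has $|\Mc_S|+|\F_S|\le1$. Moreover, for every $S$,
\[
|\{A\setminus\Mc_S: A\in\F_S\}|\le w^4 \quad\text{and}\quad |\{A\cap\Mc_S: A\in\F\setminus\F_S\}|\le4w .
\]
\end{lemma}
\begin{proof}
Each node of $\T$ is a connected part of the layout that is left by at most four edges, and $\Mc_S,\F_S$ are the machines and sets in this part. The two bounds follow by applying the definition of width to these edges.

Start with the whole layout, and split every part with $n\ge2$ nodes by deleting one of its edges. If at most three edges leave the part, delete the edge between a centroid and its largest branch. This branch has between $\lceil\frac{n-1}3\rceil$ and $\frac n2$ nodes, so both new parts have at most $\frac{3n}4$ nodes. If four edges leave the part, the minimal subtree containing them has exactly two nodes of degree three, both in the part. Delete an edge on the path between them. Each new part is then left by three edges. Of any two successive splits, at least one is of the first kind. The bound on the depth now follows from $|\F|\le2w^2m$.
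\end{proof}

\section{The case of randomized algorithms}\label{s:rand}

In this section we prove the upper bound for bin stretching. Let
\[
\delta=\frac{\eps}{8w^2}\qquad\text{and}\qquad B=\Big(1+\frac\eps4\Big)^2<2 .
\]
A size in $[\delta,1]$ is {\it rounded} by increasing it to the nearest number of the form $\delta(1+\frac\eps4)^k$, where $k\ge0$ is an integer. There are $\kappa=O(\frac1\eps\log\frac1\delta)$ rounded sizes. We first design an algorithm for {\it items} with rounded sizes, and then reduce the general problem to this one.

\subsection{An algorithm for rounded items}

Here the input is a fixed sequence of items $(\sigma,A)$, where $\sigma$ is a rounded size and $A\in\F$. We assume that the items admit a schedule of makespan at most $B$.

A {\it seat} is a triple $(\sigma,A,i)$ with $i\in A$. A {\it plan} is a multiset of seats whose total size on every machine $i$ is at most $B$. A plan {\it accommodates} a set $J$ of items if every item $(\sigma,A)$ of $J$ can be given its own seat of the form $(\sigma,A,i)$. Seats may remain empty. Such a seating is a schedule of makespan at most $B$.

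Let $S$ be a node of $\T$. We classify a seat $(\sigma,A,i)$ at $S$ as follows.
\begin{itemize}
\item It is {\it inner} if $A\in\F_S$ and $i\in\Mc_S$, and {\it outer} if $A\notin\F_S$ and $i\notin\Mc_S$.
\item It is {\it outgoing}, of type $(\sigma,A\setminus\Mc_S)$, if $A\in\F_S$ and $i\notin\Mc_S$.
\item It is {\it incoming}, of type $(\sigma,A\cap\Mc_S)$, if $A\notin\F_S$ and $i\in\Mc_S$.
\end{itemize}
The {\it signature} $x_S(P)$ of a plan $P$ lists the number of its outgoing and incoming seats of every type. All plans have the same signature at the root. A plan has at most $2m/\delta$ seats, and by Lemma \ref{l:tree} there are at most $5\kappa w^4$ types. The set $\Sigma_S$ of signatures at $S$ therefore satisfies
\[
1+\ln|\Sigma_S|\le H,\qquad\text{where } H=1+5\kappa w^4\ln(1+2m/\delta).
\]

Two plans with $x_S(P)=x_S(P')$ can be combined. Pair the outgoing seats of $P$ with those of $P'$, and the incoming seats of $P$ with those of $P'$, in any way that preserves types. The resulting {\it splice of $P'$ into $P$ at $S$} consists of the outer seats of $P$, the inner seats of $P'$, and one seat for each pair $(\sigma,A,i)\in P$, $(\sigma,A',i')\in P'$. This seat is $(\sigma,A',i)$ for an outgoing pair and $(\sigma,A,i')$ for an incoming pair. Equality of types gives $i\in A'$ in the first case and $i'\in A$ in the second, so these triples are seats.

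\begin{lemma}\label{l:splice}
Every splice $P^*$ of $P'$ into $P$ at $S$ is a plan with the following properties.
\begin{enumerate}
\item[(a)] The number of seats with given $\sigma$ and $A$ is as in $P'$ if $A\in\F_S$, and as in $P$ otherwise.
\item[(b)] We have $x_U(P^*)=x_U(P')$ for every node $U$ in the subtree of $S$, and $x_U(P^*)=x_U(P)$ for every other node $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The machines of $\Mc_S$ have the same loads as in $P'$, and the other machines have the same loads as in $P$. So $P^*$ is a plan, and (a) is immediate from the definition.

Let $U$ be in the subtree of $S$. We obtain $P^*$ from $P'$ by three kinds of changes, where seats are classified at $S$. Outer seats are replaced by outer seats. The machine of an outgoing seat is replaced by another machine outside $\Mc_S$. The set of an incoming seat is replaced by another set outside $\F_S$ with the same intersection with $\Mc_S$. Since $\Mc_U\subseteq\Mc_S$ and $\F_U\subseteq\F_S$, none of these changes affects $x_U$.

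Any other node $U$ is an ancestor of $S$ or is disjoint from it. We obtain $P^*$ from $P$ by replacing inner seats by inner seats, changing the machines of incoming seats within $\Mc_S$, and changing the sets of outgoing seats within $\F_S$ while keeping $A\setminus\Mc_S$. The first two kinds of changes do not affect $x_U$. Neither does the third, because $A\setminus\Mc_S$ determines $A\setminus\Mc_U$ if $U$ is an ancestor, and it determines $A\cap\Mc_U$ if $U$ is disjoint from $S$.
\end{proof}

For a set $J$ of items, let $a_J(S)$ be the number of machines of $\Mc_S$ that belong to the processing set of some item of $J$.

\begin{lemma}\label{l:reseat}
Suppose that $J_0$ is seated in $P$, that $P'$ accommodates $J\supseteq J_0$, that $x_S(P)=x_S(P')$, and that all items of $J\setminus J_0$ have their sets in $\F_S$. Then $J$ can be seated in a splice of $P'$ into $P$ at $S$ so that the items of $J_0$ that change machines have total size at most $4a_J(S)$.
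\end{lemma}
\begin{proof}
Seat the items of $J$ whose sets are in $\F_S$ in $P'$, arbitrarily. If such an item has an outgoing seat in both $P$ and $P'$, pair these two seats, which have the same type. Complete the pairing arbitrarily and form the splice. Items with sets in $\F_S$ take the seats derived from their seats in $P'$. The other items take the seats derived from their seats in $P$.

An item that is outside $\Mc_S$ both before and after this operation keeps its machine. So every moved item is, before or after, on one of the machines counted by $a_J(S)$. The total size of these items is at most $2Ba_J(S)\le4a_J(S)$.
\end{proof}

We now define prices. For every non-root node $U$ and every $x\in\Sigma_U$, draw an independent exponential random variable $\xi_U(x)$ of mean $1$. This is done once, at the start. Let
\[
\eta_U(x)=\max_{y\in\Sigma_U}\xi_U(y)-\xi_U(x)\ \ge0 .
\]
Every non-root node $U$ also has a {\it scale} $s_U\ge0$, and its parent is denoted by $U^+$. The {\it price} of a plan $P$ is $\sum_U s_U\,\eta_U(x_U(P))$.

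\medskip\noindent\textbf{Algorithm \textit{Plan}}

\noindent Let $J=\emptyset$, let $P$ be the empty plan, and let all scales be zero. For each item $e=(\sigma,A)$:
\begin{enumerate}
\item Go over the non-root nodes $U$ in a fixed order. If $s_U<a_{J\cup\{e\}}(U^+)$, raise $s_U$ to the smallest power of two that is at least $a_{J\cup\{e\}}(U^+)$, and call {\it Repair}$(U^+)$.
\item Add $e$ to $J$, and call {\it Repair}$(Z)$ for the leaf $Z$ with $\F_Z=\{A\}$.
\end{enumerate}

\noindent\textbf{Procedure \textit{Repair}$(Z)$}
\begin{enumerate}
\item Find a cheapest plan $P'$ among those that accommodate $J$.
\item Let $S$ be the first node on the path from $Z$ to the root with $x_S(P)=x_S(P')$.
\item Replace $P$ by a splice of $P'$ into $P$ at $S$, seating the items as in Lemma \ref{l:reseat}.
\end{enumerate}

Number the calls of {\it Repair} by $t=1,2,\ldots$. The node $Z$, the set $J$, and the scales at call $t$ do not depend on the random choices. A plan is {\it $t$-optimal} if it is cheapest, under the scales at call $t$, among the plans that accommodate the set $J$ of that call. Let $\Phi_t$ be its price. The index $t=0$ refers to the initial state. Since items are only added and scales only grow, $0=\Phi_0\le\Phi_1\le\cdots$.

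The next lemma shows that nothing is lost by making the repair local. The one after it shows that a signature is unlikely to change unless the price rises.

\begin{lemma}\label{l:opt}
After call $t$, the plan of the algorithm is $t$-optimal.
\end{lemma}
\begin{proof}
The claim holds for $t=0$. Consider call $t$, and assume that $P$ is $(t-1)$-optimal. Split the price of a plan into the terms of the subtree of $S$ and the remaining terms, and denote the sum of the latter by $\mathrm{out}(\cdot)$. If a scale was just raised, its node is in the subtree of $S$. So $\mathrm{out}(\cdot)$ is the same function at calls $t-1$ and $t$.

Consider a splice in the opposite direction, of $P$ into $P'$ at $S$. By Lemma \ref{l:splice}, it accommodates the items of call $t-1$, and it has the signatures of $P$ in the subtree and those of $P'$ elsewhere. The optimality of $P$ gives $\mathrm{out}(P)\le\mathrm{out}(P')$. The new plan of the algorithm accommodates $J$, and it has the signatures of $P'$ in the subtree and those of $P$ elsewhere. Its price is therefore at most that of $P'$.
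\end{proof}

\begin{lemma}\label{l:stable}
Let $V$ be a non-root node with the same scale $s$ at calls $t-1$ and $t$. Then the plans $P$ and $P'$ compared in call $t$ satisfy
\[
s\cdot\Pr[x_V(P)\ne x_V(P')]\le\E[\Phi_t-\Phi_{t-1}].
\]
\end{lemma}
\begin{proof}
Assume that $s>0$. Condition on the random variables of all other nodes, and write $\xi=\xi_V$. For $x\in\Sigma_V$, let $\alpha(x)$ be the minimum of $\sum_{U\ne V}s_U\eta_U(x_U(\cdot))$ over the plans that have signature $x$ at $V$ and accommodate $J$, where $J$ and the scales are those of call $t-1$. If there is no such plan, let $\alpha(x)=\infty$. Define $\alpha'(x)$ in the same way for call $t$. These values do not depend on $\xi$, and $\alpha\le\alpha'$. We have
\[
\Phi_t-\Phi_{t-1}=\min_x\big(\alpha'(x)-s\xi(x)\big)-\min_x\big(\alpha(x)-s\xi(x)\big).
\]
With probability $1$, each minimum is attained only once. The minimizers are $x_V(P')$ and, by Lemma \ref{l:opt}, $x_V(P)$.

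Fix $x$ with $\alpha(x)<\infty$, condition also on $\xi(y)$ for all $y\ne x$, and let
\[
\Delta=\alpha'(x)-\alpha(x)\in[0,\infty],\qquad G=\min_{y\ne x}\big(\alpha(y)-s\xi(y)\big)-\big(\alpha(x)-s\xi(x)\big).
\]
If $G=\infty$, then $x$ is the only possible signature at both calls, and there is nothing to prove. Otherwise, up to a null set, the event $x_V(P)=x$ is the event $G>0$. On this event $\Phi_t-\Phi_{t-1}\ge\min\{\Delta,G\}$, and $x_V(P')\ne x$ is possible only if $G\le\Delta$.

The event $G>0$ states that $\xi(x)$ exceeds a fixed threshold. By the lack of memory of the exponential distribution, $\Pr[G>u\mid G>0]\ge e^{-u/s}$ for all $u\ge0$. Hence
\[
s\cdot\Pr[G\le\Delta\mid G>0]\le s\big(1-e^{-\Delta/s}\big)=\int_0^\Delta e^{-u/s}\,du\le\E\big[\min\{\Delta,G\}\mid G>0\big].
\]
Multiplying by $\Pr[G>0]$ and removing the conditioning on the other values of $\xi$, we get
\[
s\cdot\Pr[x_V(P)=x\ne x_V(P')]\le\E\big[(\Phi_t-\Phi_{t-1})\mathbf 1_{x_V(P)=x}\big].
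\]
The lemma follows by summing over $x$ and averaging over the variables of the other nodes.
\end{proof}

\begin{lemma}\label{l:plan}
If the processing sets of all items together contain $a$ machines, then the expected total size migrated by Algorithm Plan is at most $48d^2Ha$.
\end{lemma}
\begin{proof}
Let $s_U^*$ be the final scale of $U$. For the final set $J$ we have $s_U^*\le2a_J(U^+)$. Every inner node has two children, and the nodes of one depth have disjoint sets of machines, so $\sum_Us_U^*\le4da$. The maximum of $N$ independent exponential variables of mean $1$ has expectation $\sum_{k\le N}\frac1k\le1+\ln N$. Thus the final price has expectation at most $4daH$.

Call $t$ migrates a total size of at most $4a_J(S)$, by Lemma \ref{l:reseat}. Scales are raised before an item joins $J$, so at every call $s_V\ge a_J(V^+)$ holds for all non-root nodes $V$.

First consider the calls with $S=Z$. If the call comes from step 2 of the algorithm, then $\Mc_Z=\emptyset$ and $a_J(S)=0$. If it comes from step 1, then $a_J(S)$ is at most the new value of the scale that was just raised. The successive values of a scale are distinct powers of two. So the sum of $a_J(S)$ over all these calls is at most $2\sum_Us_U^*\le8da$.

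If $S\ne Z$, let $V$ be the child of $S$ on the path from $Z$. Then $x_V(P)\ne x_V(P')$ and $a_J(S)\le s_V$. The path from $Z$ to the root is not random, it has at most $d$ non-root nodes, and none of their scales has changed since call $t-1$. Applying Lemma \ref{l:stable} to each of them gives
\[
\E\big[a_J(S)\mathbf 1_{S\ne Z}\big]\le d\cdot\E[\Phi_t-\Phi_{t-1}].
\]
The sum over $t$ is at most $4d^2aH$. In total, the expected migration is at most $4(8da+4d^2aH)\le48d^2Ha$.
\end{proof}

\subsection{An algorithm for arbitrary jobs}

Two issues remain. Jobs may be very small, and the number $a$ in Lemma \ref{l:plan} may be much larger than the total size of the input. We collect small jobs into bundles. We also withhold an item from Algorithm {\it Plan} for as long as it can easily be given a machine of its own. Withheld items are called {\it loose}, and the others are called {\it planned}. A machine is {\it reserved} if it belongs to the processing set of a planned item, and it is {\it spare} otherwise. The loose items are matched to distinct spare machines.

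\medskip\noindent\textbf{Algorithm \textit{A}}

\noindent Open an empty bundle for every set of $\F$. For each job $j$:
\begin{enumerate}
\item If $p_j\ge\delta$, then $j$ is a new item. Go to step 3.
\item Add $j$ to the open bundle of $A_j$, which is kept on machine $h(A_j)$. If the total size of this bundle is still below $\delta$, proceed to the next job. Otherwise, the bundle becomes a new item with processing set $A_j$, and an empty bundle is opened in its place.
\item Declare the new item loose. While there is a set $Q$ of loose items whose processing sets together contain fewer than $2|Q|$ spare machines, choose such a set by a fixed rule, declare its items planned, and pass them one by one, with rounded sizes, to Algorithm {\it Plan}.
\item While some loose item is unmatched (because it is new, or because its machine has become reserved), match it using a shortest augmenting path in the bipartite graph of loose items and spare machines.
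\end{enumerate}

The actual size of every item lies in $[\delta,1]$, and a bundle that has become an item has size below $2\delta$. The sequence passed to Algorithm {\it Plan} depends only on the input, as required in the previous subsection.

We use the rounding theorem of Lenstra, Shmoys, and Tardos \cite{LST}. If jobs of size at most $b$ can be assigned fractionally, within their processing sets, so that each machine $i$ has load at most $L_i$, then they can be assigned integrally so that each machine $i$ has load at most $L_i+b$.

\begin{lemma}\label{l:round}
The items, with rounded sizes, admit a schedule of makespan at most $B$.
\end{lemma}
\begin{proof}
Take a schedule of the jobs with makespan at most $1$, and keep the jobs of size at least $\delta$ in place. All jobs of a bundle have the same processing set, so their positions define a fractional assignment of the bundle. The rounding theorem gives a schedule of all items with makespan at most $1+2\delta\le1+\frac\eps4$. Rounding the sizes multiplies the loads by at most $1+\frac\eps4$.
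\end{proof}

\begin{lemma}\label{l:loose}
If $n$ items are created, then at most $2n$ machines become reserved. Step 4 always succeeds, and it moves items at most $3n\log_2m$ times in total.
\end{lemma}
\begin{proof}
When the items of $Q$ become planned, fewer than $2|Q|$ machines become reserved. This proves the first claim. It follows that at most $3n$ augmenting paths are needed, one per new item and one per newly reserved machine.

After step 3, every set $Q$ of loose items has at least $2|Q|$ spare neighbors. Let $Q_0$ consist of one unmatched item, and let $N_k$ be the set of spare neighbors of $Q_k$. If all machines of $N_k$ are matched, let $Q_{k+1}$ consist of $Q_0$ and the items matched to $N_k$. Then $2^{k+1}\le|N_k|\le m$. So for some $k$ with $k+1\le\log_2m$, the set $N_k$ contains an unmatched machine. This gives an augmenting path with at most $k+1$ items.
\end{proof}

\begin{theorem}\label{t:main}
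Let $\F$ be a known family of width at most $w$, and suppose that the optimal makespan is at most $1$. The makespan of Algorithm $A$ never exceeds $1+\eps$. Its expected amortized migration factor against an oblivious adversary is
\[
O\big(\eps^{-2}\log^2(2/\eps)\log^3m\big)\subseteq O(\eps^{-3}\log^3m),
\]
where the hidden constant depends only on $w$. For hierarchical, nested, and tree-hierarchical families, one can take $w=2$.
\end{theorem}
\begin{proof}
By Lemma \ref{l:round}, Algorithm {\it Plan} receives a legal input. A reserved machine holds planned items of total size at most $B$, and no loose item. A spare machine holds at most one loose item, and no planned item. By Lemma \ref{l:home}, open bundles add at most $2w^2\delta=\frac\eps4$ to any load. Finally, $B+\frac\eps4\le1+\eps$.

The number of items is $n\le p(I)/\delta$. An item is moved at most once when it becomes planned, and all other moves are counted in Lemmas \ref{l:plan} and \ref{l:loose}. The expected total size of the moves is therefore at most
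\[
\big(1+3\log_2m+96d^2H\big)\,\frac{p(I)}{\delta}.
\]
For fixed $w$ we have $\frac1\delta=O(\frac1\eps)$, $d=O(\log m)$, and $H=O(\frac1\eps\log^2(2/\eps)\log m)$.
\end{proof}

\section{The case of deterministic algorithms}\label{s:det}

\subsection{An algorithm}

The following simple algorithm serves as a benchmark. It works for arbitrary processing sets and does not need to know the optimum. Assign each job $j$ to any machine of $A_j$. Whenever the jobs that have arrived since the last recomputation have total size above $\eps\cdot OPT_j$, switch to an optimal schedule.

\begin{proposition}\label{p:trivial}
This algorithm has competitive ratio at most $1+\eps$ and amortized migration factor at most $m/\eps$.
\end{proposition}
\begin{proof}
The jobs present at the last recomputation contribute at most $OPT_j$ to any load, and the later jobs contribute at most $\eps\cdot OPT_j$. A recomputation moves a total size of at most $m\cdot OPT_j$, which we charge to the jobs that have arrived since the previous one.
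\end{proof}

\subsection{A lower bound on the migration factor}

We show that on hierarchical machines the exponent of $m$ in Proposition \ref{p:trivial} cannot be replaced by a smaller constant that works for all $\eps$.

\begin{theorem}\label{t:det}
Let $r\ge2$ be an integer, let $D=(5r+19)2^{5r+21}$, and let $\eps_r=\frac1{8D}$. Every deterministic algorithm for bin stretching on $m\ge7r2^r$ hierarchical machines with competitive ratio at most $1+\eps_r$ has amortized migration factor $\Omega(m^{1-1/r})$, where the hidden constant depends only on $r$.
\end{theorem}

The proof uses an intermediate problem. A {\it system} is an ordered list of Boolean variables, each of them either {\it ordinary} or a {\it port}, together with constraints. Each constraint requires that at least a given number of the literals in a given set be true. Ports never appear negated. The {\it span} of a constraint is the shortest interval of the list that contains its variables. The system has {\it overlap} at most $K$ if every variable lies in at most $K$ spans.

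A {\it pebble} is specified by a port, called its {\it limit}. A truth assignment is {\it valid} for a list of pebbles if it satisfies all constraints, and the pebbles can be put on distinct false ports so that no pebble lies after its limit.

\begin{lemma}\label{l:embed}
Consider a system of overlap at most $K\ge1$, with $N_1\ge1$ ordinary variables and $N_2$ ports, and let $D=(K+1)2^{K+3}$. On $2N_1+N_2$ hierarchical machines there are a list $I_0$ of jobs and a job for each possible pebble, all of positive integer size, such that the following holds for $I_0$ followed by the jobs of any list of pebbles.
\begin{enumerate}
\item[(a)] Every schedule of makespan at most $D$ defines a valid assignment. The value of each ordinary variable is determined by the machine of one job of $I_0$, and these jobs are distinct.
\item[(b)] If a valid assignment exists, then the optimal makespan is exactly $D$.
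\end{enumerate}
\end{lemma}
\begin{proof}
Following the order of the list, create a machine for each of the two literals of an ordinary variable, and one machine for each port. Machine $i$ has {\it room} $\rho_i$, which is $K+1$ for a port and $K$ otherwise.

A {\it pool} consists of a set of machines and equally many jobs. Each of its jobs has a {\it weight}, and its GoS is the last machine of the pool. An ordinary variable has a pool on its two machines, with one job of weight $0$ and one job of weight $K$, called its {\it blocker}. A constraint that requires $b$ true literals has a pool on the machines of its literals, in which $b$ jobs have weight $1$ and the others have weight $0$.

Each machine lies in the intervals spanned by at most $K+1$ pools. So we can color the pools with the colors $1,\ldots,K+1$ in such a way that pools of one color span disjoint intervals. Let $C_i$ be the set of colors of the pools that contain machine $i$. A job of weight $x$ in a pool of color $k$ has size $(K+1)2^k+x$. Let
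\[
b_i=\rho_i+(K+1)\sum_{k\in C_i}2^k<\frac D2 .
\]
The list $I_0$ consists of the jobs of all pools and, for every machine $i$, a {\it filler} of size $D-b_i$ and GoS $i$. The job of a pebble has size and weight $K+1$, and its GoS is the machine of its limit.

Consider a schedule of makespan at most $D$. No two fillers share a machine, so by induction on $i$ the filler of GoS $i$ is on machine $i$. This leaves space $b_i$ on that machine.

We claim that machine $i$ has exactly one job of color $k$ if $k\in C_i$, and none otherwise. Suppose that this holds for all colors above $k$. Since
\[
\rho_i+(K+1)\sum_{1\le k'<k}2^{k'}<(K+1)2^k,
\]
the space left on machine $i$ suffices for at most one job of color $k$ if $k\in C_i$, and for none otherwise. The number of jobs of color $k$ equals the number of machines with $k\in C_i$, and the claim follows. The jobs of the first pool of color $k$ cannot reach the machines of later pools of this color, so they occupy the machines of their own pool. By induction the same holds for the later pools.

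Thus each machine has exactly one job from each pool that contains it, and no job from any other pool. For a schedule of this form, the load of machine $i$ is $D-\rho_i$ plus the total weight of its pool jobs and pebbles. Call a literal true if its machine has neither a blocker nor a pebble. A pebble fits only on a port, and two pebbles do not fit together. A machine with a blocker or a pebble has no room for a job of weight $1$. Hence the jobs of weight $1$ of every constraint are on distinct true literals. This proves (a). It also shows that a machine with a blocker has load $D$, so the optimal makespan is never below $D$.

Conversely, take a valid assignment. Put each filler on its own machine, each blocker on the false literal of its variable, and the pebbles on their false ports. In each constraint pool, put the jobs of weight $1$ on distinct true literals. Complete all pools with their jobs of weight $0$. A true literal belongs to at most $K$ constraints, so the weight on every machine $i$ is at most $\rho_i$. This proves (b).
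\end{proof}

We now define the system. Let $q\ge2$ be a power of two, and let $T=q^{r-1}$. There is a {\it cell} $(t,\ell,s)$ for all $1\le t\le T$, $1\le\ell\le r$, and $0\le s<q$, and the cells are ordered lexicographically. The cells with given $t$ and $\ell$ form a {\it block}, and those with given $t$ form a {\it region}. Each cell has three ordinary variables $y_{t\ell s},z_{t\ell s},f_{t\ell s}$ and a port $u_{t\ell s}$. Let $\chi_t(s)$ be the inner product modulo $2$ of the binary representations of $s$ and of $t\bmod q$. Since $q$ divides $T$, for $s\ne s'$ we have $\chi_t(s)\ne\chi_t(s')$ for exactly $T/2$ values of $t$. The constraints are as follows.
\begin{enumerate}
\item[(C1)] In each block, $y_{t\ell0}$ is true and $y_{t,\ell,s+1}$ implies $y_{t\ell s}$. We denote by $c_{t\ell}$ the largest $s$ for which $y_{t\ell s}$ is true.
\item[(C2)] We have $c_{t\ell}=c_{t+1,\ell}$ for all $t<T$ and all $\ell$, and $\sum_\ell c_{1\ell}=q-1$.
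\item[(C3)] The variables $z$ of a block are all equal. If $y_{t\ell s}$ is true, and $y_{t,\ell,s+1}$ is false or $s=q-1$, then $z_{t\ell s}=\chi_t(s)$.
\item[(C4)] The variables $f$ of a block are all equal, and the block is {\it flagged} if they are true. In each region, at least one of $f_{t,1,0},\ldots,f_{t,r,0}$ is true.
\item[(C5)] At least $q-1$ ports of each block are true. In each cell, $f_{t\ell s}\wedge y_{t\ell s}$ implies $u_{t\ell s}$.
\end{enumerate}

All of these have the required form. Implications and equalities of two variables are written as clauses. The inequality $c_{t\ell}\ge c_{t+1,\ell}$ states that at least $q$ of the $2q$ literals $y_{t\ell s},\neg y_{t+1,\ell,s}$ are true, and the reverse inequality is symmetric. The last part of (C2) states that exactly $q-1+r$ of the variables $y$ in the first region are true, which takes two constraints.

The constraints of (C2), the last part of (C4), and the first part of (C5) each lie within two consecutive regions, and at most $5r+3$ of them meet any one region. Every other constraint lies within two consecutive cells, and at most $15$ of them meet any one cell. So the overlap is at most $K=5r+18$, regardless of $q$. Lemma \ref{l:embed} gives an instance on $7rq^r$ machines, with the value $D$ of Theorem \ref{t:det}.

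By (C1) and (C2), an assignment that satisfies the constraints has the same vector $c=(c_{t1},\ldots,c_{tr})$ in every region. We call this vector its {\it key}. It belongs to the set $\C$ of non-negative integer vectors of length $r$ and sum $q-1$, and
\[
\max\Big\{2,\frac{q^{r-1}}{(r-1)!}\Big\}\le|\C|=\binom{q+r-2}{r-1}\le T .
\]
To {\it forbid} a key $x\in\C$ in round $t$ means to present $r$ pebbles, with the limits $u_{t,\ell,x_\ell}$ for $\ell=1,\ldots,r$.

\begin{lemma}\label{l:keys}
Let $0\le k\le T$. After $x^1,\ldots,x^k$ have been forbidden in rounds $1,\ldots,k$, the keys of the valid assignments are exactly the elements of $\C\setminus\{x^1,\ldots,x^k\}$. Two assignments that satisfy the constraints and have different keys differ in at least $q^r/2$ ordinary variables.
\end{lemma}
\begin{proof}
Take a valid assignment with key $c$. By (C5), each block has at most one false port. The $i$th pebble has its limit in the $i$th block, so by induction it lies in this block. Let $t\le k$, let $(t,\ell)$ be a flagged block, and let $s\le x^t_\ell$ be the position of its pebble. Since $u_{t\ell s}$ is false, (C5) shows that $y_{t\ell s}$ is false. Thus $c_\ell<s\le x^t_\ell$, and $c\ne x^t$.

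Conversely, let $c\in\C$ differ from $x^1,\ldots,x^k$. Set the variables $y$ and $z$ as dictated by $c$. For $t\le k$, the vectors $c$ and $x^t$ are distinct and have the same sum, so $c_\ell<x^t_\ell$ for some $\ell$. Flag only this block of region $t$. In each later region, flag the first block. Let the false ports be exactly the limits of the pebbles. This assignment is valid.

Finally, if $c_\ell\ne c'_\ell$, then $\chi_t(c_\ell)\ne\chi_t(c'_\ell)$ for $T/2$ values of $t$. For each such $t$, by (C3), the two assignments differ in all $q$ variables $z$ of block $(t,\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:det}]
Let $q$ be the largest power of two with $7rq^r\le m$. We use the instance above on the first $7rq^r$ machines, and no job can run on the others. Announce that the optimal makespan is $D$, and present $I_0$.

As long as some key has not been forbidden, Lemmas \ref{l:embed} and \ref{l:keys} show that the optimal makespan is exactly $D$. The input could end after $I_0$ or after any such round. At these times the makespan of the algorithm is thus at most $(1+\eps_r)D<D+1$, and by integrality it is at most $D$. Its schedule then defines a valid assignment, and hence a key.

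In each of $|\C|-1$ rounds, forbid the current key of the algorithm. The algorithm has to change its key, so it moves at least $q^r/2$ blockers, each of size at least $1$. One key survives to the end, so the input is legal and its total size is at most $7rq^rD$. The amortized migration factor is therefore at least
\[
\frac{|\C|-1}{14rD}\ge\frac{q^{r-1}}{28\,r!\,D}.
\]
The theorem follows from $q>\frac12\big(\frac m{7r}\big)^{1/r}$.
\end{proof}

\section{Lower bounds for randomized algorithms and comments}\label{s:comments}

The dependence on $m$ in Theorem \ref{t:main} cannot be removed, even if the makespan only has to be small in expectation.

\begin{theorem}\label{t:rand}
Every randomized algorithm for bin stretching on $m\ge56$ hierarchical machines with competitive ratio at most $1+\eps_2$ has expected amortized migration factor $\Omega(\log m)$.
\end{theorem}
\begin{proof}
Use the construction of Theorem \ref{t:det} with $r=2$, so that $|\C|=q=\Theta(\sqrt m)$. After $I_0$, forbid all keys but one, in a uniformly random order. For $0\le i\le\log_2q$, let checkpoint $i$ be the time at which $q/2^i$ keys remain. At a checkpoint, the makespan of the algorithm is an integer that is at least $D$, and its expectation is at most $D+\frac18$. So it exceeds $D$ with probability at most $\frac18$.

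Let $i<\log_2q$, and suppose that the makespan at checkpoint $i$ is $D$. Given everything that has happened so far, the key of the algorithm is forbidden by checkpoint $i+1$ with probability $\frac12$. Thus, with probability at least $\frac78\cdot\frac12-\frac18=\frac5{16}$, the schedules at the two checkpoints both have makespan $D$ and have different keys. By Lemma \ref{l:keys}, the expected total migration is at least $\frac5{32}q^2\log_2q$. The same bound holds for some fixed order, and the total size of the input is at most $14q^2D$.
\end{proof}

Some assumption on the processing sets is needed as well. We use the existence of good low-density parity-check codes \cite{Gal,SS}. There are constants $k$ and $\beta>0$ such that, for infinitely many $N$, some binary linear code of length $N$ has dimension and minimum distance at least $\beta N$, and is defined by parity checks on at most $k$ bits each, with every bit in at most $k$ checks.

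\begin{proposition}\label{p:general}
There is a constant $\eps>0$ such that, for infinitely many $m$, there is a family $\F$ of sets of constant size for which every randomized algorithm for bin stretching with competitive ratio at most $1+\eps$ has expected amortized migration factor $\Omega(m)$.
\end{proposition}
\begin{proof}
Write each parity check as at most $2^k$ clauses. Let $D=k2^k+1$ and $\eps=\frac1{8D}$. There are $m=2N$ machines, one per literal. For every bit, present a job of size $D$ that can run on its two literals. For every clause, present a unit job that can run on the literals of the clause. In a schedule of makespan at most $D$, the literals without a job of size $D$ satisfy all clauses, so they define a codeword.

Choose a uniformly random codeword. There are at least $\beta N$ fixed coordinates in which its bits are independent and uniform. For each of them in turn, present a unit job that can run only on the literal that is true in this codeword. The optimal makespan remains $D$. The new job contradicts the current codeword of the algorithm, if it has one, with probability $\frac12$. As in Theorem \ref{t:rand}, each round therefore changes the codeword of the algorithm with probability at least $\frac5{16}$. Such a change moves a total size of at least $\beta ND$, while the whole input has size at most $2ND$. The factor is thus at least $\frac5{32}\beta^2N$.
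\end{proof}

Table \ref{tab} collects the bounds for bin stretching. We leave open the exact power of $\log m$ for randomized algorithms. The constants $\eps_r$ are very small, and we also leave open the smallest competitive ratio that a deterministic algorithm can reach with a polylogarithmic factor.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & lower bound & upper bound\\ \hline
hierarchical machines, randomized & $\Omega(\log m)$ & $O(\eps^{-3}\log^3m)$\\
hierarchical machines, deterministic & $\Omega(m^{1-1/r})$ for $\eps\le\eps_r$ & $m/\eps$\\
general processing sets, randomized & $\Omega(m)$ & $m/\eps$
\end{tabular}
\caption{\small The amortized migration factor for competitive ratio $1+\eps$. The lower bounds are for sufficiently small constant $\eps$.}\label{tab}
\end{table}

\subsection{Two related variants}

In the per-job model, knowledge of the optimum decides whether a scheme exists on two hierarchical machines \cite{AE1,AE2}. With amortized migration, our algorithm can do without it at the cost of one more factor of $\frac1\eps\log m$.

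\begin{theorem}\label{t:online}
For every known family of width at most $w$, there is a randomized online algorithm that does not know the optimum and whose makespan after each job $j$ is always at most $(1+\eps)OPT_j$. Its expected amortized migration factor against an oblivious adversary is $O(\eps^{-4}\log^4m)$, where the hidden constant depends only on $w$.
\end{theorem}
\begin{proof}
Let $\tau_j$ be the smallest integer power of $1+\eps$ that is at least $OPT_j$. A phase is a maximal sequence of jobs with the same value $\tau=\tau_j$. When a phase starts, simulate a fresh copy of Algorithm $A$ on all jobs seen so far, with sizes divided by $\tau$. Move the jobs to the resulting schedule, and follow this copy until the phase ends. The makespan is at most $(1+\eps)^2OPT_j$.

Let $M$ be the factor of Theorem \ref{t:main}. The phases depend only on the input, and the jobs present at the end of a phase have total size at most $\min\{p(I),m\tau\}$. So the phase has expected migration at most $(M+1)\min\{p(I),m\tau\}$. For the phases with $\tau\le p(I)/m$, the values $m\tau$ are bounded by a geometric series with sum at most $2p(I)/\eps$. All other phases have $p(I)/m<\tau<(1+\eps)p(I)$, and there are $O(\frac1\eps\log m)$ of them. The theorem follows after replacing $\eps$ by $\frac\eps3$.
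\end{proof}

One may also require that the migration budget is never exceeded, whatever the random choices are. In this variant, randomized and deterministic algorithms obey exactly the same restriction, and the gap between them remains.

\begin{proposition}
For bin stretching on hierarchical machines, there is a randomized algorithm whose expected makespan against an oblivious adversary is at most $1+\eps$ times the optimum, and whose total migration never exceeds $O(\eps^{-4}\log^4m)$ times the total size that has arrived.
\end{proposition}
\begin{proof}
Let the optimum be $1$, and let $M$ be the first bound of Theorem \ref{t:main}. Let $L=1+\lfloor\log_2(m/\delta)\rfloor$ and $M'=2ML/\eps=O(\eps^{-4}\log^4m)$. Follow Algorithm $A$ until an arrival would bring its total migration above $M'$ times the total size that has arrived. From this job on, make no migrations, and assign each job to the last machine of its processing set on which the load of these remaining jobs is below $1$.

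Such a machine exists. Otherwise, let $i$ be the largest index such that this load is at least $1$ on all of the machines $1,\ldots,i$. The current job and all remaining jobs on these machines have GoS at most $i$, and their total size exceeds $i$, a contradiction. So the switch adds at most $2$ to the makespan.

Algorithm $A$ makes no migrations while the total size is below $\delta$, and the total size never exceeds $m$. Let $0\le k<L$. If the switch occurs when the total size is in $[2^k\delta,2^{k+1}\delta)$, then Algorithm $A$ migrates more than $M'2^k\delta$ on the longest prefix of total size below $2^{k+1}\delta$. By Markov's inequality, this has probability at most $2M/M'=\eps/L$. Thus the switch occurs with probability at most $\eps$, and the expected makespan is at most $1+3\eps$. It remains to replace $\eps$ by $\frac\eps3$.
\end{proof}

\end{document}
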